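\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hx}{\hat{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}
\title{Generic existence of linear equilibria for finite horizon LQG games with private Markov types and positive definite costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon linear quadratic Gaussian (LQG) games in which $N\ge2$ players act publicly and privately observe independent, controlled Markov types. The known construction of linear perfect Bayesian equilibria (PBE) for these games presupposes that a matrix fixed point equation is solvable. We prove an existence theorem whose hypotheses concern only the primitives. Fix any horizon, dimensions, control matrices and positive definite covariances. Let the drift matrices satisfy a rank condition, which holds generically and for all constant drifts with distinct eigenvalues. Then, for all positive definite costs outside a proper algebraic set, there is a PBE with pure linear strategies and Gaussian beliefs. In this equilibrium each action reveals an explicit number, possibly zero, of dimensions of the player's type. The number is best possible: on an open set of costs no linear equilibrium reveals more. The exceptional set cannot be dropped, since we exhibit a scalar two-period game with positive definite costs that has no PBE, even in nonlinear or mixed strategies.
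\end{abstract}

\section{Introduction}

For a single controller, a finite horizon linear quadratic Gaussian (LQG) problem with positive definite costs always has a linear solution. A backward Riccati recursion gives the control gains, a forward recursion gives the error covariances, and neither depends on the other~\cite{KuVa86}. This separation is lost when several decision makers hold different information, because an action then also serves as a message. Linear strategies can be suboptimal even for a team~\cite{Wi68}.

With strategic players, a standard solution concept is the perfect Bayesian equilibrium (PBE)~\cite{FuTi91}. Gupta, Nayyar, Langbort and Ba\c{s}ar~\cite{GuNaLaBa14} treated LQG games in which common beliefs do not depend on strategies. Decompositions that allow such dependence were given for games with finite types and actions in~\cite{OuTaTe17,VaSiAn19}. The existence question for compact type and action spaces is addressed in~\cite{Va20}; that setting excludes the LQG model.

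The work closest to ours is that of Vasal and Anastasopoulos~\cite{VaAn16}, who introduced the two-player version of the game studied here. They showed that linear strategies and Gaussian beliefs form a PBE provided that a nonlinear matrix equation, and an accompanying linear one, can be solved at every stage. They left existence open, apart from a criterion for scalar actions that is expressed through the unknown continuation values. Heydaribeni and Anastasopoulos~\cite{HeAn20} extended the fixed point characterization to dependent types, and Guan, Shames and Summers~\cite{GuShSu26} computed approximate equilibria of zero-sum LQG games. Affine equilibria of encoder--decoder games over noisy channels are studied in~\cite{SaYuGe20}. For particular one-shot games with a single sender, linear signaling equilibria are known to exist~\cite{FiVe00,FrKa19,Ba25}. We know of no existence theorem for the model of~\cite{VaAn16} that covers general horizons, dimensions and costs.

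In this paper we prove such a theorem, for generic positive definite costs and positive definite covariances. We make the following contributions.
\begin{itemize}
\item[(a)] Under a rank condition on the drift matrices (Assumption~\ref{as:rank}), a linear PBE exists for all positive definite costs outside a proper algebraic set. Neither the horizon nor the coupling between players needs to be small, and the costs may be restricted to be time invariant.
\item[(b)] Under the same condition, we determine exactly how many dimensions of a type are guaranteed to be revealed at each stage. If the types have large enough dimension, our equilibrium is a signaling equilibrium of the form sought in~\cite{VaAn16}.
\item[(c)] In~\cite{VaAn16} the reaction of beliefs to unexpected actions is fixed in advance, whereas we treat it as an unknown. We show that (a) is false without this change, and that our beliefs are limits of Bayesian beliefs under Gaussian trembles.
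\item[(d)] We give a game with positive definite costs and no PBE. Thus an exceptional set is unavoidable in (a), even if nonlinear and mixed strategies are allowed.
\end{itemize}

The proof constructs an open set of costs on which the equilibrium equations, suitably normalized, have exactly one real solution. Non-real solutions come in conjugate pairs, so a real solution survives for generic costs. The principle that such a count is generically constant modulo two is classical~\cite{CoKu98}. Parity arguments for finite games appear in~\cite{Wi71}, and the one-shot equilibrium of~\cite{FiVe00} is the real root of a cubic. What is new here is the open set, together with the control of \emph{all} real solutions over it. The difficulty is that the belief gains are not bounded a priori, and that the covariance update jumps when a strategy loses rank.

Section~\ref{sec:model} describes the game. Section~\ref{sec:prelim} defines the equilibrium notion and reduces it to polynomial equations. Section~\ref{sec:results} contains the main theorem, Section~\ref{sec:disc} discusses signaling and non-existence, and Section~\ref{sec:concl} closes with open questions. The lemmas are proved in the appendices.

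\subsection{Notation}
Players are indexed by superscripts and times by subscripts, and $-i$ stands for all players other than $i$. For a matrix $M$, $M^\top$ is the transpose and $M^+$ is the Moore--Penrose inverse. Matrices with no rows or no columns are allowed. The symbols $\succ$ and $\succeq$ refer to the positive definite order, $|\cdot|$ is the Euclidean norm, and $N(\hx,\Sigma)$ is a Gaussian law. Smooth means $C^\infty$. A \emph{proper algebraic set} is the zero set of a nonzero real polynomial. Such a set is closed, nowhere dense and Lebesgue null.

\section{Model}\label{sec:model}

There are $N\ge2$ players and stages $t=1,\dots,T$. Player $i$ has a type $x^i_t\in\R^{n_i}$ and chooses an action $u^i_t\in\R^{m_i}$, where $n_i,m_i\ge1$. Moves are simultaneous, and player $i$ knows $(u_{1:t-1},x^i_{1:t})$ when she moves. Let $n=\sum_in_i$, $m=\sum_im_i$ and $\bar m_i=m-m_i$, and let $E^i:\R^{n_i}\to\R^n$ and $J^i:\R^{m_i}\to\R^m$ be the coordinate inclusions. The types obey
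\begin{equation}\label{eq:dyn}
x^i_{t+1}=A^i_tx^i_t+B^i_tu_t+w^i_t .
\end{equation}
The variables $x^i_1\sim N(0,\Sigma^i_1)$ and $w^i_t\sim N(0,Q^i_t)$ are independent, and we assume throughout that $\Sigma^i_1\succ0$ and $Q^i_t\succ0$. We write $A_t$ for the block diagonal matrix of the $A^i_t$, and $B_t$ for the matrix obtained by stacking the $B^i_t$.

Player $i$ minimizes $\E\sum_{t=1}^TR^i_t(x_t,u_t)$, where each $R^i_t$ is a quadratic form on $\R^n\times\R^m$. Let $\cR$ be either the vector space of all families $R=(R^i_t)$ (\emph{time varying costs}) or the subspace of families that do not depend on $t$ (\emph{time invariant costs}, as in~\cite{VaAn16}). We treat both choices. Let $\cR_+\subset\cR$ be the open cone on which every $R^i_t$ is positive definite.

Define integers by $r^i_T=0$ and
\begin{equation}\label{eq:rk}
r^i_t=\min\{\rank A^i_t,\ \bar m_i+r^i_{t+1}\}\quad(t<T),\qquad
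k^i_t=\min\{m_i,\ n_i-r^i_t\}\quad(t\le T).
\end{equation}
For invertible drifts, $r^i_t=\min\{n_i,(T-t)\bar m_i\}$. We will see that at most $r^i_t$ directions of the belief about $x^i_t$ can affect the future cost of player $i$. Our assumption says that this bound can be attained.

\begin{assumption}\label{as:rank}
For each $i$ there are matrices $F^i_t\in\R^{m\times n_i}$ with $J^{i\top}F^i_t=0$, independent of $t$ in the case of time invariant costs, such that the matrices
\[
O^i_T=0,\qquad O^i_t=\bmat{F^i_{t+1}\\ O^i_{t+1}}A^i_t\quad(t<T)
\]
satisfy $\rank O^i_t=r^i_t$ for all $t$.
\end{assumption}

\begin{lemma}\label{lem:assump}
The condition on player $i$ in Assumption~\ref{as:rank} holds in each of the following cases.
\begin{itemize}
\item[(a)] $A^i_t=A^i$ is constant, and every eigenvalue of the restriction of $A^i$ to its range has geometric multiplicity at most $\bar m_i$. This includes every $A^i$ with distinct eigenvalues.
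\item[(b)] $\rank A^i_t\le\bar m_i$ for all $t$. This includes all drifts when $n_i\le\bar m_i$.
\item[(c)] The family $(A^i_t)_t$ lies outside a certain proper algebraic set.
\item[(d)] Costs are time varying and every $A^i_t$ is invertible.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:assump}.\end{proof}

\section{Preliminaries}\label{sec:prelim}

\subsection{Solution concept}
We use the PBE of~\cite{FuTi91} for independent types, adapted to continuous spaces. A strategy of player $i$ is a sequence of Borel kernels $\beta^i_t(\cdot\,|\,u_{1:t-1},x^i_{1:t})$. A belief system assigns to each public history, measurably, laws $\mu^i_t[u_{1:t-1}]$ of $x^i_{1:t}$ with finite second moments. Each player's belief about the others is the product of the corresponding laws. The pair $(\beta,\mu)$ is a \emph{PBE} if it has two properties.
\begin{itemize}
\item \emph{Consistency.} Each $\mu^i_1$ is the prior. At every public history, $\mu^i_{t+1}[u_{1:t}]$ arises by conditioning $\mu^i_t[u_{1:t-1}]$ on $u^i_t$, using some version of the conditional law under $\beta^i_t$, and then applying~\eqref{eq:dyn}.
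\item \emph{Sequential rationality.} At every private history, the player's expected remaining cost is finite and no other strategy of hers lowers it.
\end{itemize}

\subsection{Linear equilibria}
A \emph{linear profile} is given by matrices $K^i_t\in\R^{m_i\times n}$, $L^i_t\in\R^{m_i\times n_i}$ and $G^i_t\in\R^{n_i\times m_i}$. We write $K_t$ for the stack of the $K^i_t$. The belief about $x^i_t$ is $N(\hx^i_t,\Sigma^i_t)$, starting from $\hx_1=0$, and player $i$ plays
\begin{equation}\label{eq:strat}
u^i_t=K^i_t\hx_t+L^i_t(x^i_t-\hx^i_t).
\end{equation}
Let $e^i_t=x^i_t-\hx^i_t$ and $v^i_t=u^i_t-K^i_t\hx_t$. After any action $u^i_t$, the belief about $x^i_t$ becomes Gaussian with mean $\hx^i_t+G^i_tv^i_t$ and covariance $(I-G^i_tL^i_t)\Sigma^i_t(I-G^i_tL^i_t)^\top$. The conditional law of the earlier types given $x^i_t$ is kept, and plays no further role. Thus
\begin{align}
\hx^i_{t+1}&=A^i_t(\hx^i_t+G^i_tv^i_t)+B^i_tu_t,\label{eq:mean}\\
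\Sigma^i_{t+1}&=A^i_t(I-G^i_tL^i_t)\Sigma^i_t(I-G^i_tL^i_t)^\top A^{i\top}_t+Q^i_t\qquad(t<T).\label{eq:cov}
\end{align}
A linear profile is a \emph{linear equilibrium} if it is consistent, and is sequentially rational at each $t$ for every value of $(\hx_t,x^i_t)$. In particular it is a PBE. The construction of~\cite{VaAn16} corresponds to the choice
\begin{equation}\label{eq:kalman}
G^i_t=\Sigma^i_tL^{i\top}_t(L^i_t\Sigma^i_tL^{i\top}_t)^+ .
\end{equation}
Bayes' rule forces this choice only on the range of $L^i_t$.

We now adapt the quadratic value recursion of~\cite{VaAn16}. Let $V^i_t(x^i,\hx)$ be quadratic forms, with $V^i_{T+1}=0$. Writing $x=\hx+E^ie$ and $u=K_t\hx+J^iv$, define
\begin{equation}\label{eq:H}
H^i_t(v,d,e,\hx)=R^i_t(x,u)+V^i_{t+1}\big(A^i_tx^i+B^i_tu,\ A_t(\hx+E^id)+B_tu\big).
\end{equation}
Here $d\in\R^{n_i}$ stands for the revision of the belief about $x^i_t$. Consider the following equations, for all $i$ and $t$ and identically in $(e,\hx)$:
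\begin{align}
(I-G^i_tL^i_t)\Sigma^i_tL^{i\top}_t&=0,\label{eq:bayes}\\
\nabla_v\big[H^i_t(v,G^i_tv,e,\hx)\big]_{v=L^i_te}&=0,\label{eq:foc}\\
V^i_t(\hx^i+e,\hx)&=H^i_t(L^i_te,G^i_tL^i_te,e,\hx).\label{eq:val}
\end{align}
Comparing coefficients turns them into finitely many polynomial equations in $(R,K,L,G,\Sigma,V)$.

\begin{lemma}\label{lem:verify}
Let $R\in\cR_+$. A linear profile is a linear equilibrium if and only if \eqref{eq:bayes} and \eqref{eq:foc} hold, with $V$ defined by~\eqref{eq:val}. In that case the cost-to-go of player $i$ is $V^i_t(x^i_t,\hx_t)$ plus a constant.
\end{lemma}
\begin{proof}See Appendix~\ref{app:verify}.\end{proof}

The off-path beliefs allowed by~\eqref{eq:bayes} satisfy a Gaussian form of the consistency requirement of Kreps and Wilson~\cite{KrWi82}.

\begin{lemma}\label{lem:tremble}
Let a linear profile satisfy~\eqref{eq:bayes}. Then there are profiles of nondegenerate Gaussian strategies that converge weakly to~\eqref{eq:strat} at every history, and whose beliefs about the current types, computed from Bayes' formula for densities, converge weakly to $N(\hx^i_t,\Sigma^i_t)$ at every history.
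\end{lemma}
\begin{proof}See Appendix~\ref{app:verify}.\end{proof}

\subsection{A parity principle}
We need the following elementary case of the classical principle mentioned in the introduction.

\begin{lemma}\label{lem:parity}
Consider finitely many real polynomial equations in a parameter $a\in\R^p$ and an unknown $z\in\R^q$. Suppose that they have exactly one real solution for each $a$ in some nonempty open set. Then they have a real solution for every $a$ outside a proper algebraic set.
\end{lemma}
\begin{proof}See Appendix~\ref{app:parity}.\end{proof}

\section{Linear PBE of the dynamic LQG game}\label{sec:results}

In this section we construct the open set needed in Lemma~\ref{lem:parity}. We first identify the belief revisions that matter to a player. Let $\Omega^i_t$ be the symmetric matrix defined by
\[
d^\top\Omega^i_td=V^i_{t+1}(0,E^iA^i_td).
\]

\begin{lemma}\label{lem:rank}
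Let $R\in\cR_+$, and let \eqref{eq:foc} and \eqref{eq:val} hold at all times after $t$. Then $H^i_t$ depends on $d$ only through $\Omega^i_td$, and $\rank\Omega^i_t\le r^i_t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:onestep}.\end{proof}

Next we consider a one-stage problem. A sender with type $e\sim N(0,\Sigma)$ in $\R^{n_i}$ chooses $v\in\R^{m_i}$. The audience estimates $Ce\in\R^r$ by $y=Yv$, and the sender pays
\begin{equation}\label{eq:static}
\bmat{v\\y}^\top M\bmat{v\\y}-2v^\top S_ve-2y^\top S_ye
\end{equation}
with $M$ symmetric. For the strategy $v=Le$, the first order condition and Bayes' rule read
\begin{subequations}\label{eq:one}
\begin{align}
\bmat{I\\Y}^\top M\bmat{I\\Y}L&=S_v+Y^\top S_y,\label{eq:one1}\\
(C-YL)\Sigma L^\top&=0.\label{eq:one2}
\end{align}
\end{subequations}
Write $\omega=(M,S_v,S_y,C)$. Fix $C_0\in\R^{r\times n_i}$ of rank $r$ and put $\omega_0=(I,0,\frac12C_0,C_0)$. At $\omega_0$ the sender would like the estimate to be half of the truth. The next lemma shows that this preference excludes all solutions but one, including solutions with large gains.

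\begin{lemma}\label{lem:one}
For each $\Sigma_0\succ0$ there is a neighborhood of $(\omega_0,\Sigma_0)$ on which~\eqref{eq:one} has exactly one real solution $(L,Y)$. This solution is smooth in $(\omega,\Sigma)$ and has $\rank L\le n_i-r$. At $\omega=\omega_0$ it is $(0,0)$, and there the derivative of $L$ in a direction $\dot\omega$ is
\begin{equation}\label{eq:deriv}
\dot L=\dot S_vP(\Sigma),\qquad P(\Sigma)=I-\Sigma C_0^\top(C_0\Sigma C_0^\top)^{-1}C_0 .
\end{equation}
The matrix $P(\Sigma)$ is a projection with range $\ker C_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:onestep}.\end{proof}

\begin{theorem}\label{thm:main}
Fix $N\ge2$, the horizon, the dimensions, any matrices $B^i_t$, any $\Sigma^i_1,Q^i_t\succ0$, and drifts $A^i_t$ that satisfy Assumption~\ref{as:rank}.
\begin{itemize}
\item[(a)] For every $R\in\cR_+$ outside a proper algebraic subset of $\cR$, the game has a linear equilibrium with $\rank L^i_t=k^i_t$ for all $i$ and $t$.
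\item[(b)] There is a nonempty open set $\cU\subset\cR_+$ such that, for each $R\in\cU$, all linear equilibria have the same matrices $K$ and $L$, and $\rank L^i_t=k^i_t$ for all $i$ and $t$.
\item[(c)] If $r^i_t=n_i$ for some $i$ and $t$, then for $R\in\cU$ no linear equilibrium has the gains~\eqref{eq:kalman}.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Normalization.} We add the equations
\begin{equation}\label{eq:norm}
\big(I-(\Omega^i_t)^+\Omega^i_t\big)\,G^i_t\,\big(I-L^i_t(L^i_t)^+\big)=0 .
\end{equation}
Subtracting the left side from $G^i_t$ produces a gain that satisfies~\eqref{eq:norm}, and it changes neither $G^i_tL^i_t$ nor $\Omega^i_tG^i_t$. By Lemmas~\ref{lem:verify} and~\ref{lem:rank}, every linear equilibrium can therefore be normalized without changing $K$, $L$, $\Sigma$ or $V$. We call \eqref{eq:cov}, \eqref{eq:bayes}--\eqref{eq:val} and \eqref{eq:norm} the \emph{normalized system}.

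\medskip
\emph{Step 2: A family of games.} Take $F^i_t$ and $O^i_t$ from Assumption~\ref{as:rank}, and let $F_t=[F^1_t\ \cdots\ F^N_t]$. Choose $D^i\in\R^{m_i\times n_i}$ whose restriction to $\ker O^i_t$ has rank $k^i_t$ for every $t$. Almost every matrix will do, because $\dim\ker O^i_t=n_i-r^i_t$. Since $k^i_T\ge1$, we have $D^i\ne0$.

For $\eps\in\R$ and $\Delta\in\cR$, consider the game with control matrices $\eps^2B_t$ and costs
\begin{equation}\label{eq:family}
R^i_t(x,u)=\big|u-F_tx+\tfrac12F^i_tx^i\big|^2+|x|^2-2\eps\,u^{i\top}D^ix^i+\eps^2\Delta^i_t(x,u).
\end{equation}
These costs belong to $\cR$, and they are positive definite at $\eps=0$. Define $q_{T+1}=0$, $q_t(x)=|x|^2+q_{t+1}(A_tx)$, $\bar V^i_{T+1}=0$, and
\[
\bar V^i_t(x^i,\hx)=\big|F^i_t(\hx^i-\tfrac12x^i)\big|^2+\big|O^i_t(\hx^i-\tfrac12x^i)\big|^2+q_t(x^i,\hx^{-i}).
\]
If $\eps=0$ and $V^i_{t+1}=\bar V^i_{t+1}$, then substitution in~\eqref{eq:H} gives, with $x=\hx+E^ie$,
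\begin{equation}\label{eq:H0}
H^i_t=\big|(K_t-F_t)\hx+J^iv+F^i_t(\hx^i-\tfrac12x^i)\big|^2+\big|O^i_t(\hx^i+d-\tfrac12x^i)\big|^2+q_t(x).
\end{equation}

\medskip
\emph{Step 3: Backward recursion.} In this step we drop~\eqref{eq:cov} and regard $\Sigma=(\Sigma^i_t)_{i,\,t\ge2}$ as a free family of positive definite matrices. The phrase ``near $\eps=0$'' means on an open set of triples $(\eps,\Delta,\Sigma)$ that contains all triples with $\eps=0$. We start with such a set on which the costs are positive definite, and shrink it finitely many times.

We show by backward induction on $t$ that, near $\eps=0$, the following statements hold.
\begin{itemize}
\item[(i)] Equations \eqref{eq:bayes}--\eqref{eq:val} and \eqref{eq:norm} for the times $t,\dots,T$ have exactly one real solution.
\item[(ii)] Its components $K_t$, $L^i_t$, $V^i_t$ are smooth in $(\eps,\Delta,\Sigma)$, and equal $F_t$, $0$, $\bar V^i_t$ at $\eps=0$.
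\item[(iii)] $\rank L^i_t\le k^i_t$. At $\eps=0$, the matrix $\partial_\eps L^i_t$ has rank $k^i_t$ and depends only on $\Sigma^i_t$.
\end{itemize}
We do not claim that $G^i_t$ is smooth or bounded. Assume the statements for $t+1$; for $t=T$ we need only $V^i_{T+1}=0$. Fix $i$ and omit the indices $i,t$ where no confusion can arise.

\emph{Reduction to the one-stage problem.} The matrix $\Omega$ is smooth and equals $O^\top O$, of rank $r$, at $\eps=0$. Choose $C_0\in\R^{r\times n_i}$ with $C_0^\top C_0=O^\top O$, and set
\[
C=(C_0C_0^\top)^{-1}C_0\,\Omega .
\]
Then $C=C_0$ at $\eps=0$. So near $\eps=0$ the matrix $C$ has rank $r$, and $C^+$ is smooth. Clearly $\ker\Omega\subset\ker C$, and $\rank\Omega\le r$ by Lemma~\ref{lem:rank}. The two kernels therefore coincide, and $C^+C=\Omega^+\Omega$. Using Lemma~\ref{lem:rank} again, we get for every $G$
\begin{equation}\label{eq:reduce}
H(v,Gv,e,\hx)=H(v,C^+Yv,e,\hx),\qquad Y:=CG .
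\end{equation}
The form $H(v,C^+y,e,0)$ does not involve $K_t$. Up to a form in $e$ alone it has the shape~\eqref{eq:static}, with smooth coefficients. By~\eqref{eq:H0} and $J^{i\top}F^i_t=0$, at $\eps=0$ it equals $|v|^2+|y-\frac12C_0e|^2$ plus a form in $e$. Hence $\omega=\omega_0$ at $\eps=0$. The variable $v$ enters $V^i_{t+1}$ only through $\eps^2B_t$, so~\eqref{eq:family} gives
\begin{equation}\label{eq:Sv}
S_v=\eps D^i+O(\eps^2),
\end{equation}
locally uniformly in $(\Delta,\Sigma)$.

\emph{The matrices $L$ and $Y$.} Equation~\eqref{eq:foc} is linear in $(e,\hx)$, so it splits into its restrictions to $\hx=0$ and to $e=0$. By~\eqref{eq:reduce}, the first restriction is~\eqref{eq:one1}. Multiplying~\eqref{eq:bayes} on the left by $C$ gives~\eqref{eq:one2}. Thus near $\eps=0$ the pair $(L,Y)$ must be the solution in Lemma~\ref{lem:one}. It is smooth and vanishes at $\eps=0$, and $\rank L\le\min\{m_i,n_i-r\}=k$. By \eqref{eq:deriv} and~\eqref{eq:Sv}, $\partial_\eps L=D^iP(\Sigma^i_t)$ at $\eps=0$. The range of $P$ is $\ker O$, so the choice of $D^i$ gives (iii).

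\emph{The gain $G$.} The matrices $L\Sigma L^\top$ and $L$ have the same range. Hence~\eqref{eq:bayes} is equivalent to $GLL^+=\Sigma L^\top(L\Sigma L^\top)^+$. Equation~\eqref{eq:norm} and $CG=Y$ give $G(I-LL^+)=C^+Y(I-LL^+)$. The only candidate is therefore
\[
G=\Sigma L^\top(L\Sigma L^\top)^++C^+Y(I-LL^+).
\]
It satisfies \eqref{eq:bayes} and \eqref{eq:norm}. By~\eqref{eq:one2}, it also satisfies $CG=YLL^++Y(I-LL^+)=Y$.

\emph{The matrix $K_t$ and the values.} The restriction of~\eqref{eq:foc} to $e=0$ is
\[
\nabla_v\big[H^i_t(v,C^+Yv,0,\hx)\big]_{v=0}=0\quad\text{for all }\hx .
\]
Collected over all players, this is a system of $mn$ affine equations in the $mn$ entries of $K_t$, with smooth coefficients. At $\eps=0$ we have $Y=0$, and by~\eqref{eq:H0} the system reads $2(K_t-F_t)=0$. So near $\eps=0$ it has a unique solution, which is smooth. Finally, \eqref{eq:val} and \eqref{eq:reduce} determine $V^i_t$ as a smooth function, and~\eqref{eq:H0} shows that $V^i_t=\bar V^i_t$ at $\eps=0$. This proves (i) and (ii).

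\medskip
\emph{Step 4: Forward recursion.} Since $L^i_t$ is smooth and vanishes at $\eps=0$, the quotient $\tilde L^i_t=L^i_t/\eps$ extends smoothly to $\eps=0$. By (iii) its rank is at most $k^i_t$, with equality at $\eps=0$. Its rank is therefore exactly $k^i_t$ near $\eps=0$.

Under~\eqref{eq:bayes},
\begin{equation}\label{eq:Pi}
(I-GL)\Sigma(I-GL)^\top=\Sigma-GL\Sigma L^\top G^\top=\Sigma-\Sigma L^\top(L\Sigma L^\top)^+L\Sigma=:\Pi(\Sigma,L).
\end{equation}
We have $0\preceq\Pi(\Sigma,L)\preceq\Sigma$, and $\Pi$ is unchanged when $L$ is multiplied by a nonzero scalar. Let $\bar\Sigma^i_1=\Sigma^i_1$ and $\bar\Sigma^i_{t+1}=A^i_t\bar\Sigma^i_tA^{i\top}_t+Q^i_t$. By induction on $t$, the covariances of any real solution of the normalized system lie in
\[
\mathcal K=\{\Sigma:\ Q^i_t\preceq\Sigma^i_{t+1}\preceq\bar\Sigma^i_{t+1}\text{ for all $i$ and all $t<T$}\}.
\]
This is a compact set of positive definite families. So for small $(\eps,\Delta)$, Step 3 applies to every $\Sigma\in\mathcal K$. If also $\eps\ne0$, the real solutions of the normalized system correspond one-to-one to the solutions $\Sigma\in\mathcal K$ of
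\begin{equation}\label{eq:fixed}
\Sigma^i_{t+1}-A^i_t\,\Pi\big(\Sigma^i_t,\tilde L^i_t(\eps,\Delta,\Sigma)\big)A^{i\top}_t-Q^i_t=0\qquad\text{for all $i$ and all $t<T$}.
\end{equation}

The left side of~\eqref{eq:fixed} is smooth near $\eps=0$, because the pseudo-inverse is smooth along smooth families of constant rank. At $\eps=0$, the matrix $\tilde L^i_t$ depends only on $\Sigma^i_t$. Then~\eqref{eq:fixed} is an ordinary forward recursion with a unique solution $\Sigma^*$, and its Jacobian in $\Sigma$ is block triangular with identity diagonal. By the implicit function theorem, for small $(\eps,\Delta)$ there is exactly one solution in a fixed neighborhood of $\Sigma^*$. It lies in $\mathcal K$ by the bounds on $\Pi$.

There is no other solution in $\mathcal K$ for small $(\eps,\Delta)$. Otherwise a subsequence of such solutions would converge, as $(\eps,\Delta)\to0$, to a second solution at $\eps=0$. We conclude that for small $(\eps,\Delta)$ with $\eps\ne0$ the normalized system has exactly one real solution, and that this solution has $\rank L^i_t=k^i_t$.

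\medskip
\emph{Step 5: Conclusion.} Fix a small $\eps>0$ and let $\Delta$ range over a small open ball in $\cR$. The substitution $u'=\eps^2u$ turns the game of Step 2 into one with the original control matrices $B_t$ and costs $R^i_t(x,u'/\eps^2)$. These costs fill a nonempty open set $\cU\subset\cR_+$. Solutions of the two normalized systems correspond under
\[
(K,L,G,\Sigma,V)\mapsto(\eps^2K,\eps^2L,\eps^{-2}G,\Sigma,V).
\]
Steps 1 and 4 now give (b).

For (c), let $r^i_t=n_i$. Then $L^i_t=0$, and~\eqref{eq:kalman} gives $G^i_t=0$, which normalization leaves unchanged. So $Y=0$, and~\eqref{eq:one1} forces $S_v=0$. If $\eps$ was chosen small enough, this contradicts~\eqref{eq:Sv}, since $D^i\ne0$ and $\mathcal K$ is compact.

For (a), introduce $(L^i_t)^+$ and $(\Omega^i_t)^+$ as additional unknowns. The pseudo-inverse of a real matrix $M$ is the unique real solution $X$ of the Penrose equations
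\[
MXM=M,\quad XMX=X,\quad (MX)^\top=MX,\quad (XM)^\top=XM .
\]
Add these equations to the normalized system. Add also $\operatorname{tr}\big(L^i_t(L^i_t)^+\big)=k^i_t$, which says that $\rank L^i_t=k^i_t$. The result is a real polynomial system with parameter $R\in\cR$, and it has exactly one real solution for each $R\in\cU$. By Lemma~\ref{lem:parity} it has a real solution for every $R$ outside a proper algebraic set. When $R\in\cR_+$, that solution is a linear equilibrium by Lemma~\ref{lem:verify}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Signaling}
In equilibrium, $u^i_t$ reveals exactly $\rank L^i_t$ independent linear functions of $x^i_t$. For invertible drifts that satisfy Assumption~\ref{as:rank}, Theorem~\ref{thm:main}(a) gives
\[
\rank L^i_t=\min\big\{m_i,\ \max\{0,\ n_i-(T-t)\bar m_i\}\big\}.
\]
So player $i$ pools as long as her opponents have at least $n_i$ scalar decisions left after the current stage, and she signals from then on. Particular games may have more informative equilibria. By part (b), however, no theorem for generic costs can promise a linear equilibrium of larger rank at any stage. By part (c), once $(T-1)\bar m_i\ge n_i$ for some player, the fixed point equations of~\cite{VaAn16} are unsolvable on an open set of costs. In the opposite regime, the gains of~\cite{VaAn16} suffice.

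\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $n_i\ge m_i+(T-1)\bar m_i$ for all $i$. Then for every $R\in\cR_+$ outside a proper algebraic set there is a linear equilibrium in which every $L^i_t$ has full row rank and the gains are given by~\eqref{eq:kalman}.
\end{corollary}
\begin{proof}
By~\eqref{eq:rk}, $r^i_t\le(T-t)\bar m_i$, so $k^i_t=m_i$. Then $L^i_t\Sigma^i_tL^{i\top}_t$ is invertible, and~\eqref{eq:bayes} is equivalent to~\eqref{eq:kalman}.
\end{proof}

In this equilibrium the actions have full support at every public history, so no off-path beliefs are involved. Note that we solve the equilibrium equations along one sequence of covariances, while~\cite{VaAn16} asks for a solution at every covariance. One sequence is enough for a PBE, because~\eqref{eq:cov} does not depend on the actions taken.

\subsection{Non-existence}
Let $N=T=2$, $n_i=m_i=1$, $A^i_t=1$, $B^i_t=0$ and $\Sigma^i_1=Q^i_t=1$. For $c\in\R$ consider the time invariant costs
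\begin{equation}\label{eq:example}
R^1=(u^1-x^1)^2+4(u^2-cx^1)^2+|x|^2,\qquad R^2=(u^2-x^1)^2+(u^1)^2+|x|^2 .
\end{equation}
They are positive definite, and Assumption~\ref{as:rank} holds. In a linear equilibrium, the first-stage choice of player 1 minimizes $(v-e)^2+4(Gv-ce)^2$. Hence $L=(1+4cG)/(1+4G^2)$, and~\eqref{eq:bayes} becomes
\[
(1+4cG)\big(4(1-c)G^2-G+1\big)=0 .
\]
For $c<15/16$ and $c\ne0$, the only real root is $G=-1/(4c)$. It escapes to infinity as $c\to0$, and we now show that no other equilibrium takes its place. The case $c=0$ is a Gaussian relative of Bernheim's model of conformity~\cite{Be94}. That signaling games with a continuum of signals can lack equilibria is known; see~\cite{Ma96}.

\begin{theorem}\label{thm:none}
For $c=0$ the game~\eqref{eq:example} has no PBE, in pure or mixed strategies.
\end{theorem}
\begin{proof}
Suppose that a PBE exists, and write $X=x^1_1$ and $U=u^1_1$. At $t=2$, player 1 plays $x^1_2$ and player 2 plays the mean of her belief about $x^1_2$. By consistency this mean is $\nu(U)$, for a function $\nu:\R\to\R$ with $\nu(U)=\E[X|U]$ almost surely. So at $t=1$ the strategy of type $x$ is concentrated on the set $\Gamma(x)$ of minimizers of
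\[
u\mapsto(u-x)^2+4\nu(u)^2 .
\]
In particular $\Gamma(x)$ is nonempty. We use three facts.
\begin{itemize}
\item[(i)] If $x<x'$, $u\in\Gamma(x)$ and $u'\in\Gamma(x')$, then $u\le u'$. Indeed, adding the two optimality inequalities gives $(u'-u)(x'-x)\ge0$.
\item[(ii)] If $u\in\Gamma(x)$, then $|\nu(u)|\le|x|/2+|\nu(0)|$. Indeed, comparison with the action $0$ gives $4\nu(u)^2\le x^2+4\nu(0)^2$.
\item[(iii)] For each $b$, we have $\Gamma(x)\subset(b,\infty)$ for all large $x$. Indeed, for $x\ge b$ any $u\le b$ costs at least $(x-b)^2$. For large $x$ this exceeds the cost $(x-b-1)^2+4\nu(b+1)^2$ of the action $b+1$.
\end{itemize}
Choose $x_0>2|\nu(0)|$ and $b\in\Gamma(x_0)$. The event $\{U>b\}$ has positive probability by (iii). On this event, almost surely, $X\ge x_0$ by (i), and then $\nu(U)\le X/2+|\nu(0)|<X$ by (ii). This contradicts $\E[(X-\nu(U))\mathbf 1_{\{U>b\}}]=0$.
\end{proof}

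\section{Conclusion}\label{sec:concl}
For positive definite covariances and drifts that satisfy Assumption~\ref{as:rank}, the finite horizon LQG game with private Markov types has a linear PBE for generic positive definite costs. The ranks~\eqref{eq:rk} are exactly the amount of signaling that can be guaranteed, and at exceptional costs there may be no PBE at all.

Some questions remain open. We do not know whether Assumption~\ref{as:rank} is needed for generic existence. It fails, for example, for time invariant costs when $A^i$ is a nonzero multiple of the identity, $n_i>\bar m_i$ and $T\ge3$. Our proof also gives neither a closed form for the exceptional set nor an efficient algorithm, and it does not cover the infinite horizon.

\appendix

\section{Proof of Lemma~\ref{lem:assump}}\label{app:assump}
We omit $i$ and delete the zero rows of $F_t$, so that $F_t$ is an arbitrary $\bar m\times n_i$ matrix. By induction, $\rank O_t\le r_t$ for every choice of $F$.

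(a) Let $\rho=\rank A$, so that $r_t=\min\{\rho,(T-t)\bar m\}$. Let $\bar A$ be the restriction of $A$ to its range. If $\bar F$ denotes the restriction of a constant $F$ to that range, then $O_t$ has the same rank as the stack of $\bar F,\bar F\bar A,\dots,\bar F\bar A^{T-t-1}$. If $\rho\le\bar m$, take $\bar F$ injective.

Otherwise we use Rosenbrock's theorem~\cite{Ro70,Ku81}. Let $(A_0,B_0)$ be a controllable pair of order $\rho$ with controllability indices $\kappa_1\ge\dots\ge\kappa_{\bar m}\ge1$. Let $\phi_1,\dots,\phi_{\bar m}$ be monic real polynomials with $\phi_{j+1}\mid\phi_j$ and total degree $\rho$. The theorem states that some real matrix $A_0+B_0K_0$ has these invariant polynomials, the others being $1$, if and only if $\sum_{j\le l}\deg\phi_j\ge\sum_{j\le l}\kappa_j$ for all $l$.

Take a pair whose indices differ by at most one. Then the inequalities hold for every such list $\phi$. By hypothesis $\bar A^\top$ has at most $\bar m$ nonconstant invariant polynomials, so it is similar to some $A_1=A_0+B_0K_0$. Feedback preserves the indices, and hence
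\[
\rank[B_0\ \ A_1B_0\ \cdots\ A_1^{l-1}B_0]=\sum_j\min\{\kappa_j,l\}=\min\{\rho,l\bar m\}.
\]
Transporting $B_0$ by the similarity and transposing gives the required $\bar F$.

(b) Here $r_t=\rank A_t$ for $t<T$. Almost every constant $F$ is injective on the range of each $A_t$.

(c) Take the constant $F$ that (a) provides for an invertible diagonal drift with distinct entries. With this $F$, the conditions $\det A_t\ne0$ and $\rank O_t\ge\min\{n_i,(T-t)\bar m\}$ hold for one family of drifts. They are ensured by the nonvanishing of suitable minors, so they hold outside a proper algebraic set.

(d) Going backward in time, choose the rows of $F_{t+1}$ to enlarge the row space of $O_{t+1}$ to dimension $\min\{n_i,\bar m+r_{t+1}\}$. Multiplication by $A_t$ preserves the rank. \qed

\section{Proofs of Lemmas~\ref{lem:verify} and~\ref{lem:tremble}}\label{app:verify}
\begin{proof}[Proof of Lemma~\ref{lem:verify}]
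Let $e\sim N(0,\Sigma)$ and $v=Le$. Equation~\eqref{eq:bayes} says that $e-Gv$ is uncorrelated with $v$, and hence independent of it. This holds exactly when the prescribed posterior is a version of the conditional law. So consistency is equivalent to~\eqref{eq:bayes}, which we now assume.

Start at any stage with any means. Let player $i$ use any strategy, and let the others follow~\eqref{eq:strat}. For $j\ne i$,
\[
v^j_t=L^j_te^j_t,\qquad e^j_{t+1}=A^j_t(I-G^j_tL^j_t)e^j_t+w^j_t .
\]
These processes are unaffected by player $i$. By~\eqref{eq:bayes} and induction, $e^j_t\sim N(0,\Sigma^j_t)$ is independent of the $v^j_s$ observed since the start. The information and action of player $i$ at time $t$ are functions of the earlier $v^{-i}_s$, her earlier noises and her own randomization. So $(e^{-i}_t,w^i_t)$ is centered, has a fixed law, and is independent of her information and action.

The vectors $(x_t,u_t)$ and $(x^i_{t+1},\hx_{t+1})$ equal the arguments in~\eqref{eq:H}, with $d=G^i_tv^i_t$, plus fixed linear functions of $(e^{-i}_t,w^i_t)$. Conditionally on her information and action, the expectation of $R^i_t+V^i_{t+1}$ is therefore
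\begin{equation}\label{eq:condexp}
H^i_t(v^i_t,G^i_tv^i_t,e^i_t,\hx_t)+\rho^i_t
\end{equation}
for a constant $\rho^i_t$. By~\eqref{eq:val}, following the profile from time $t$ costs $V^i_t+\sum_{s\ge t}\rho^i_s$, which is finite. Deviating to $v$ at time $t$ alone replaces $V^i_t$ in this expression by $H^i_t(v,G^i_tv,e^i_t,\hx_t)$. Thus sequential rationality implies~\eqref{eq:foc}.

Conversely, assume~\eqref{eq:foc}. By~\eqref{eq:val} and induction, all $V^i_t$ and $H^i_t$ are positive semidefinite. So $v\mapsto H^i_t(v,G^i_tv,e,\hx)$ is convex, and its minimum is $V^i_t(\hx^i+e,\hx)$. A deviation with finite expected cost has square integrable actions, because $R^i_t\succ0$. The types and belief means are then square integrable as well. Taking expectations in~\eqref{eq:condexp} and summing over time shows that the deviation costs at least $V^i_t+\sum_{s\ge t}\rho^i_s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tremble}]
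We omit $i$. For small $\kappa>0$, set $\Sigma^\kappa_1=\Sigma_1$ and
\[
\Xi^\kappa_t=(1-\kappa)L_t\Sigma_tL_t^\top+\kappa^2I,\qquad
\Pi^\kappa_t=\Sigma^\kappa_t-G_t\Xi^\kappa_tG_t^\top,\qquad
\Sigma^\kappa_{t+1}=A_t\Pi^\kappa_tA_t^\top+Q_t .
\]
With $\Pi_t=\Pi(\Sigma_t,L_t)$, identity~\eqref{eq:Pi} gives
\[
\Pi^\kappa_t=(\Sigma^\kappa_t-\Sigma_t)+\kappa\Sigma_t+(1-\kappa)\Pi_t-\kappa^2G_tG_t^\top .
\]
Since $\Sigma_t\succeq\Pi_t\succeq0$, induction shows that $\Sigma^\kappa_t\to\Sigma_t$ as $\kappa\to0$, that $\Sigma^\kappa_t\succeq\Sigma_t-O(\kappa^2)I$, and that $\Pi^\kappa_t\succeq\kappa\Sigma_t-O(\kappa^2)I\succ0$.

Consider the nondegenerate Gaussian pair with $v\sim N(0,\Xi^\kappa_t)$ and $e\,|\,v\sim N(G_tv,\Pi^\kappa_t)$. Its marginal is $e\sim N(0,\Sigma^\kappa_t)$. Let the player draw $v_t$ from the conditional law of $v$ given $e=e_t$. By induction, Bayes' formula yields the beliefs $N(\hx_t,\Sigma^\kappa_t)$, with the same means~\eqref{eq:mean}. The strategy has mean $\Xi^\kappa_tG_t^\top(\Sigma^\kappa_t)^{-1}e_t$ and covariance $\Xi^\kappa_t-\Xi^\kappa_tG_t^\top(\Sigma^\kappa_t)^{-1}G_t\Xi^\kappa_t$. By~\eqref{eq:bayes}, $\Xi^\kappa_tG_t^\top\to L_t\Sigma_t$. So the mean tends to $L_te_t$ and the covariance tends to zero.
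\end{proof}

\section{Proof of Lemma~\ref{lem:parity}}\label{app:parity}
For $a$ in a ball inside the open set, let $z(a)$ be the unique real solution. By the Tarski--Seidenberg theorem, the graph of each coordinate $z_j(\cdot)$ is semialgebraic~\cite{BoCoRo98}. It has empty interior, so it lies in the zero set of a nonzero real polynomial $f_j(a,z_j)$. Add the equations $f_j=0$ to the system. For $a\in\mathbb C^p$, let $Z_a$ be the set of complex solutions of the enlarged system.

Let $g(a)$ be the product of the leading coefficients of the $f_j$, viewed as polynomials in $z_j$. If $g(a)\ne0$, then $Z_a$ has at most $\prod_j\deg_{z_j}f_j$ points. By quantifier elimination over $\mathbb C$ (Chevalley's theorem), each set $\{a:g(a)\ne0,\ \#Z_a=\delta\}$ is constructible, that is, a finite Boolean combination of algebraic sets. Finitely many of these sets cover $\{g\ne0\}$. So one of them is Zariski dense, and it contains $\{h\ne0\}$ for some nonzero polynomial $h$. Fix the corresponding $\delta$. After multiplying $h$ by the polynomial with conjugate coefficients, we may assume that $h$ is real.

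For real $a$ with $h(a)\ne0$, conjugation pairs off the non-real points of $Z_a$. The number of real points is thus congruent to $\delta$ modulo two. Some such $a$ lies in the ball, where that number is one, so $\delta$ is odd. Hence $Z_a$ has a real point for every real $a$ with $h(a)\ne0$. \qed

\section{Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:one}}\label{app:onestep}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
By~\eqref{eq:val}, $V^i_{t+1}$ is positive semidefinite. If $\Omega^i_td=0$, then this form vanishes at $(0,E^iA^i_td)$. Adding that vector to the argument therefore leaves the form unchanged, which proves the first claim.

For the second claim we use backward induction, starting from $\Omega^i_T=0$. Let $t<T$, and consider the $\xi\in\R^{n_i}$ such that
\[
K^j_{t+1}E^i\xi=0\quad\text{for all }j\ne i,\qquad
\Omega^i_{t+1}\big(\xi-G^i_{t+1}K^i_{t+1}E^i\xi\big)=0 .
\]
They form a subspace of codimension at most $\bar m_i+r^i_{t+1}$. For such a $\xi$, put $\hx=E^i\xi$, $e=-\xi$ and $v=-K^i_{t+1}E^i\xi$ in~\eqref{eq:H} at time $t+1$. Then $x=0$ and $u=0$, so
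\[
H^i_{t+1}(v,G^i_{t+1}v,e,\hx)=(\xi+G^i_{t+1}v)^\top\Omega^i_{t+1}(\xi+G^i_{t+1}v)=0 .
\]
By \eqref{eq:foc}, \eqref{eq:val} and convexity, $V^i_{t+1}(0,E^i\xi)$ is the minimum of the left side over all $v$, so it is zero. Thus the positive semidefinite form $\xi\mapsto V^i_{t+1}(0,E^i\xi)$ has rank at most $\bar m_i+r^i_{t+1}$. Composing it with $A^i_t$ gives $\rank\Omega^i_t\le r^i_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
If $r=0$, then $L=M^{-1}S_v$ and the claims are immediate. Let $r\ge1$. We have $C_0P=0$, and $P$ fixes $\ker C_0$, so $P$ is a projection onto $\ker C_0$.

At $\omega_0$ the pair $(L,Y)=(0,0)$ solves~\eqref{eq:one} for every $\Sigma$. The linearization there is
\[
\dot L=\dot S_v+\tfrac12\dot Y^\top C_0,\qquad C_0\Sigma\dot L^\top=0 .
\]
Since $C_0\Sigma C_0^\top\succ0$, its only solution is $\frac12\dot Y^\top=-\dot S_v\Sigma C_0^\top(C_0\Sigma C_0^\top)^{-1}$, with $\dot L$ as in~\eqref{eq:deriv}. In particular the Jacobian in $(L,Y)$ is invertible. The implicit function theorem gives a smooth solution that is unique among those near $(0,0)$. For this solution $C-YL$ is close to $C_0$ and so has rank $r$. Then~\eqref{eq:one2} gives $\rank L\le n_i-r$.

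It remains to exclude distant solutions. Let $(\omega_\nu,\Sigma_\nu)\to(\omega_0,\Sigma_0)$, and let $(L_\nu,Y_\nu)$ be any real solutions. We show that they tend to $(0,0)$. Let $W_\nu$ have orthonormal columns spanning the range of $\bmat{I\\Y_\nu}$. Equation~\eqref{eq:one1} gives
\[
\Lambda_\nu:=\bmat{L_\nu\\Y_\nu L_\nu}=W_\nu(W_\nu^\top M_\nu W_\nu)^{-1}W_\nu^\top\bmat{S_{v,\nu}\\S_{y,\nu}},
\]
and~\eqref{eq:one2} gives $(C_\nu-Y_\nu L_\nu)\Sigma_\nu\Lambda_\nu^\top=0$. Every subsequence has a further subsequence along which $W_\nu\to W=\bmat{W_v\\W_y}$, with $W^\top W=I$. Along it, $\Lambda_\nu\to\frac12WW_y^\top C_0$, and in the limit
\[
\big(I-\tfrac12W_yW_y^\top\big)\,C_0\Sigma_0C_0^\top\,W_yW^\top=0 .
\]
The first factor is invertible because $W_yW_y^\top\preceq I$, and $C_0\Sigma_0C_0^\top$ is invertible too. Multiplying on the right by $W$, we obtain $W_y=0$. So $W_v$ is orthogonal, $Y_\nu=W_{y,\nu}W_{v,\nu}^{-1}\to0$, and $\Lambda_\nu\to0$. Hence the whole sequence $(L_\nu,Y_\nu)$ tends to $(0,0)$.
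\end{proof}

\end{document}
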